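# Near-Optimal Pseudo-Dimension Bounds for Learning Heuristics in A\* Search with Reopening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training instances are needed to learn a heuristic function for A\* search. Learned heuristics are usually inconsistent, so A\* reopens vertices and may run for exponentially many iterations. For heuristics with one free value on each of $n$ vertices, Sakaue and Oki (2022) bounded the pseudo-dimension between $\Omega(n)$ and $O(n^2\log n)$, and posed closing this gap as an open problem. We show that the answer is nearly linear: it lies between $\Omega(n\log n)$ and $O(n\log^2 n)$. The upper bound holds for arbitrary nonnegative real edge weights and every performance measure determined by the run. It follows from a general theorem that also covers instance-dependent heuristics, including neural networks, with only polylogarithmic dependence on the size of the graph. For linear heuristics with $d$ parameters, we obtain the tight bound $\Theta(d\log^2 n)$. Our main structural result is that the entire run of A\* is determined by $O(\log n)$ rounds of polynomially many pairwise comparisons of heuristic values. Reopening is essential: without it, linear heuristics have pseudo-dimension $\Omega(dn)$.

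## 1 Introduction

A\* search (Hart et al., 1968) finds a path from a start vertex to a goal by repeatedly expanding an open vertex $v$ that minimizes

$$g(v)+\rho(v).$$

Here, $g(v)$ is the smallest cost of reaching $v$ found so far, and the *heuristic* $\rho(v)$ estimates the remaining cost. Heuristics are increasingly learned from sample instances (Agostinelli et al., 2019; Yonetani et al., 2021), which raises the question of when performance on the sample predicts performance on new instances. The standard way to answer it is to bound the *pseudo-dimension* of the performance functions (Gupta and Roughgarden, 2017).

Sakaue and Oki (2022) studied *tabular* heuristics, which assign a free real number to each of $n$ fixed vertices. They proved an upper bound of $O(n^2\log n)$ for A\*, improved it to $O(n\log n)$ for polynomially bounded integer weights, and gave a lower bound of $\Omega(n)$. They left the gap for general weights open. They also named restricted heuristic classes and instance-dependent features as directions for further work.

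**Table 1.** Pseudo-dimension bounds for A\* with reopening on graphs with $n$ vertices. Linear heuristics have $d$ parameters, and networks have $W$ parameters and $L$ layers.

| | Reference | Heuristics | Bound | Edge weights |
|---|---|---|---|---|
| Upper | Sakaue and Oki (2022) | Tabular | $O(n^2\log n)$ | Real |
| | Sakaue and Oki (2022) | Tabular | $O(n\log n)$ | Integers up to $\mathrm{poly}(n)$ |
| | This work | Tabular | $O(n\log^2 n)$ | Real |
| | This work | Linear | $O(d\log^2 n)$ | Real |
| | This work | ReLU network | $O(WL\log W\cdot\log^2 n)$ | Real |
| Lower | Sakaue and Oki (2022) | Tabular | $\Omega(n)$ | Integers up to $\mathrm{poly}(n)$ |
| | This work | Tabular | $\Omega(n\log n)$ | Integers up to $n$ |
| | This work | Linear | $\Omega(d\log^2 n)$ | Real |

The known upper bound counts the values that $g(v)$ can take. With real weights, a graph can have $2^{\Theta(n\log n)}$ different path lengths, so this argument charges $O(n\log n)$ to every parameter. Even for linear heuristics, it gives only $O(dn\log n)$, which exceeds the number of vertices. Such a bound says little about the large, implicitly represented graphs on which learned heuristics are used.

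### 1.1 Our Contribution

We reduce the charge per parameter to $O(\log^2 n)$ and show that this is optimal in general. Let $p$ be the pseudo-dimension of the pairwise differences $\rho(u)-\rho(v)$ of a heuristic class. This quantity does not involve A\*.

- We prove an upper bound of $O(p\log^2 n)$ for every heuristic class and every utility determined by the run (Theorem 4.2).
- For tabular heuristics, this gives $O(n\log^2 n)$. We also raise the lower bound to $\Omega(n\log n)$ (Theorem 5.1). This resolves the open problem for A\* with reopening up to one logarithmic factor.
- For linear heuristics, we prove a matching lower bound of $\Omega(d\log^2 n)$ (Theorem 5.4). Thus, the factor $\log^2 n$ in the general theorem cannot be improved.
- If reopening is disabled, linear heuristics have pseudo-dimension $\Omega(dn)$ (Theorem 5.5). Reopening therefore improves the dependence on $n$ exponentially.

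The proof uses a partial order on the vertices, which we call the *release order*. Given this order, one round of comparisons determines the whole run (Proposition 3.5). The order itself can be found by merging blocks of vertices, with one round for each doubling of the block size (Lemma 4.1).

**Organization.** Section 2 gives the setting and a counting lemma. Section 3 introduces the release order and proves a first bound of $O(pn)$, which Section 4 improves to $O(p\log^2 n)$. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

### 1.2 Related Work

Pseudo-dimension bounds for parameterized algorithms usually partition the parameter space into regions of constant behavior (Gupta and Roughgarden, 2017; Balcan et al., 2021). The closest work to ours is that of Sakaue and Oki (2022), whose model of A\* and of utilities we adopt. Futuhi and Sturtevant (2025) study the learning of admissible heuristics. We assume neither admissibility nor consistency.

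Martelli (1977) showed that reopening can cause exponentially many expansions, and he used the running maximum of the selected priorities to design a faster variant. Dechter and Pearl (1985) analyzed best-first search through the largest priority along a path. The release order builds on these two ideas.

Two of our tools, counting sign patterns round by round and storing many bits in one parameter, come from the VC theory of neural networks (Bartlett et al., 1998, 2019). Our halving argument and recursive lower bound resemble those for parametric shortest paths, which have $n^{\Theta(\log n)}$ breakpoints in the worst case (Gusfield, 1980; Carstensen, 1983). In that problem, the parameter changes the edge weights. Here, the weights are fixed and the parameters change the order of expansions.

## 2 Preliminaries

**Notation.** Logarithms have base two, and $n\ge2$. Every walk has at least one edge. The *interior vertices* of a walk $(v_0,\dots,v_m)$ are $v_1,\dots,v_{m-1}$, and $w(P)$ denotes the weight of a walk $P$. A minimum over the empty set is $\infty$.

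### 2.1 Problem Setting

An instance $x$ consists of a simple directed graph $(V,E)$ with $|V|\le n$, weights $w\colon E\to\mathbb R_{\ge0}$, a start $s$, and a goal $t$ reachable from $s$. It may also carry features. A heuristic class assigns a function $\rho_{\theta,x}\colon V\to\mathbb R$ to every parameter $\theta$ and instance $x$. We omit the subscripts when they are clear. Two classes are of particular interest.

- **Tabular heuristics.** All instances share $V$ and $t$, and $\rho_{\theta,x}(v)=\theta(v)$ for $\theta\in\mathbb R^V$.
- **Linear heuristics.** The instance specifies $b_x(v)\in\mathbb R$ and $\phi_x(v)\in\mathbb R^d$, and $\rho_{\theta,x}(v)=b_x(v)+\langle\phi_x(v),\theta\rangle$ for $\theta\in\mathbb R^d$.

> **Algorithm 1: A\* with reopening**
>
> 1. Set $g(s)=0$, $g(v)=\infty$ for $v\ne s$, and $\mathrm{OPEN}=\{s\}$.
> 2. Select $u\in\mathrm{OPEN}$ minimizing $g(u)+\rho(u)$, breaking ties by a fixed order on $V$.
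> 3. If $u=t$, return the path given by the parent pointers.
> 4. *Expand* $u$: remove it from $\mathrm{OPEN}$. For every edge $(u,v)$ with $g(u)+w(u,v)<g(v)$, set $g(v)=g(u)+w(u,v)$, make $u$ the parent of $v$, and put $v$ in $\mathrm{OPEN}$.
> 5. Go to Step 2.

We call $g(v)$ the *label* of $v$. A vertex is *closed* if it has a finite label and is not open. Labels never increase, and a closed vertex has been expanded with its current label. The algorithm terminates because only finitely many walk weights lie below any given bound.

The *run* is the sequence of selected vertices. Together with the instance, it determines all labels, pointers, and open sets. A *utility* $U_\theta(x)$ is any real function of $x$ and of the run with heuristic $\rho_{\theta,x}$. Examples are the cost of the returned path, the number of expansions, and the memory used.

### 2.2 Pseudo-Dimension

A class $\mathcal F$ of real functions *shatters* $x_1,\dots,x_N$ if there are thresholds $c_1,\dots,c_N$ for which the vectors $(\mathbf 1[f(x_i)>c_i])_{i=1}^N$, $f\in\mathcal F$, take all $2^N$ values. The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ is the largest such $N$.

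Our goal is to bound $\mathrm{Pdim}(\mathcal U)$ for $\mathcal U=\{U_\theta\}_\theta$. If utilities lie in $[0,H]$, then

$$O\!\left(\frac{H^2}{\varepsilon^2}\Bigl(\mathrm{Pdim}(\mathcal U)+\log\frac1\delta\Bigr)\right)$$

i.i.d. instances suffice to estimate all expected utilities within $\varepsilon$, with probability at least $1-\delta$ (Li et al., 2001).

Throughout, $p\ge1$ is an integer upper bound on the pseudo-dimension of the *difference class*

$$\bigl\{(x,u,v)\mapsto\rho_{\theta,x}(u)-\rho_{\theta,x}(v)\bigr\}_\theta .$$

### 2.3 Comparisons

To handle ties, write $h(v)$ for $\rho(v)$ tagged with the vertex $v$. For real $c$ and $c'$, the inequality $c+h(v)<c'+h(u)$ means that either $c+\rho(v)<c'+\rho(u)$, or these numbers are equal and $v$ precedes $u$. This order is total and is preserved by adding the same real number to both sides. The *key* of $v$ is $g(v)+h(v)$, and Step 2 selects the unique open vertex of smallest key.

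A *comparison* asks whether $c+h(v)<h(u)$ for given $c$, $u$, and $v$. The following lemma turns a bound on rounds of comparisons into a bound on the pseudo-dimension.

**Lemma 2.1.** *Suppose that the run on every instance is determined by $r$ rounds of at most $m$ comparisons each. Suppose also that the comparisons in a round depend only on the instance and on earlier answers. Then*

$$\mathrm{Pdim}(\mathcal U)\le 2pr\log(2\mathrm e mr).$$

*Proof.* Depending on the tie-breaking order, a comparison is either the test $\rho(u)-\rho(v)>c$ or the negation of the test $\rho(v)-\rho(u)>-c$. By Sauer's lemma, any $M\ge p$ fixed comparisons have at most $(\mathrm eM/p)^p$ answer vectors as $\theta$ varies.

Suppose that $N\ge p$ instances are shattered, and carry out their rounds simultaneously. Given all earlier answers, a round consists of at most $mN$ fixed comparisons. Hence,

$$2^N\le(\mathrm emN/p)^{pr}.$$

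For $k=N/p$, this gives $k\le r\log(\mathrm em)+r\log k$. Since $\log k\le k/(2r)+\log(2r)$, we obtain $k\le2r\log(2\mathrm emr)$. ∎

## 3 Warm-up: $O(pn)$ Upper Bound

Fix an instance and a heuristic. The *values* of a walk $(v_0,\dots,v_m)$ are

$$w(v_0,\dots,v_i)+h(v_i),\qquad i=1,\dots,m.$$

The starting vertex contributes no value.

**Definition 3.1.** A vertex $u$ *releases* $v$, written $u\rightsquigarrow v$, if some walk from $u$ to $v$ has all its values below $h(u)$.

Since weights are nonnegative, $u\rightsquigarrow v$ implies $h(v)<h(u)$. Concatenating witnessing walks shows that the relation is transitive. It is therefore a strict partial order, which we call the *release order*. Also, $u$ releases every subsequent vertex of a witnessing walk that starts at $u$.

**Lemma 3.2.** *Let $P$ be a walk ending at $y$, with $w(P)+h(y)<M$. Either all values of $P$ are below $M$, or some interior vertex of $P$ releases $y$.*

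*Proof.* Suppose that some value is at least $M$, and take the last one. It belongs to an interior vertex $v$, and all later values are strictly smaller. Subtracting the weight of the prefix ending there shows that the remaining walk witnesses $v\rightsquigarrow y$. ∎

The next two lemmas relate walks to the state of Algorithm 1 just before a selection. Let $M$ denote the smallest key of an open vertex at that moment.

**Lemma 3.3.** *Suppose that $u$ was expanded earlier with label $\gamma$. If a walk from $u$ has all its values below $M-\gamma$, then its last vertex is closed.*

*Proof.* Write the walk as $(v_0,\dots,v_m)$, and let $\ell_i$ be the weight of its prefix ending at $v_i$. Suppose that $v_{i-1}$ has been expanded with a label at most $\gamma+\ell_{i-1}$, as is true for $i=1$. Then $g(v_i)\le\gamma+\ell_i$, so the key of $v_i$ is below $M$. Thus, $v_i$ is closed and has been expanded with its current label. The claim follows by induction. ∎

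The key of an expansion is the key of its vertex when it was selected. By convention, the first expansion has key $\infty$. Different selections have different keys, because distinct vertices never tie and a vertex is reopened only with a smaller label. Call a past expansion a *peak* if its key exceeds the keys of all later expansions so far.

**Lemma 3.4.** *Consider a peak with vertex $u$, label $\gamma$, and key $\kappa$. Let $y$ be an open vertex with key below $\kappa$. Then $g(y)=\gamma+w(P)$ for a walk $P$ from $u$ to $y$ with the following property: each interior vertex was expanded after the peak, with label $\gamma$ plus the weight of the corresponding prefix of $P$.*

*Proof.* We use induction on time. When the peak was selected, every other open vertex had key above $\kappa$, and $u$ was then removed from $\mathrm{OPEN}$. Hence, $y$ received its current label during or after the peak.

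If it received the label during the peak, take the edge $(u,y)$. Otherwise, it received the label from a later expansion of some vertex $v$. Just before that expansion, $v$ was open with key below $\kappa$. Append $(v,y)$ to the walk given by the induction hypothesis for $v$. ∎

For $S\subseteq V$, let $\mathrm{dist}_S(u,y)$ be the minimum weight of a walk from $u$ to $y$ whose interior vertices lie in $S$. Define

$$\lambda(u,y)=\mathrm{dist}_{S(y)}(u,y),\qquad\text{where}\quad S(y)=\{v\in V: v\not\rightsquigarrow y\}.$$

These numbers depend on the heuristic only through the release order.

**Proposition 3.5.** *The run is determined by the instance, the release order, and the answers to the at most $n^3$ comparisons*

$$\lambda(u,y)+h(y)<\lambda(u,y')+h(y'),\tag{1}$$

*where $u,y,y'\in V$ and both distances are finite.*

*Proof.* We reconstruct the run and its list of peaks one selection at a time. The first selection is $s$.

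At a later moment, let the peaks in chronological order have vertices $u_0,\dots,u_k$, labels $\gamma_0,\dots,\gamma_k$, and keys $\infty=\kappa_0>\dots>\kappa_k$. Let $y$ be the next selected vertex, so that its key is $M$. Let $j$ be the largest index with $\kappa_j>M$.

We first recover $j$ by showing that, for $i\ge1$,

$$\kappa_i>M\quad\Longleftrightarrow\quad u_i\text{ releases an open vertex}.\tag{2}$$

If $\kappa_i>M$, Lemma 3.4 gives a walk from $u_i$ to $y$ whose values are all below $\kappa_i-\gamma_i=h(u_i)$. Thus, $u_i\rightsquigarrow y$. Otherwise, $\kappa_i<M$, and Lemma 3.3 shows that every vertex released by $u_i$ is closed. This proves (2).

We next show that

$$g(y)=\gamma_j+\lambda(u_j,y).\tag{3}$$

Every expansion after the $j$th peak has key below $M$, since the largest such key, if any, is $\kappa_{j+1}$. By Lemma 3.3, the vertex of such an expansion cannot release the open vertex $y$. Therefore, the walk given by Lemma 3.4 for the $j$th peak has its interior in $S(y)$. This proves $g(y)\ge\gamma_j+\lambda(u_j,y)$.

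If the inequality were strict, we would have $\lambda(u_j,y)+h(y)<M-\gamma_j$. By Lemma 3.2, a walk attaining $\lambda(u_j,y)$ would have all its values below $M-\gamma_j$. Lemma 3.3 would then imply that $y$ is closed, a contradiction. This proves (3).

Now consider the set

$$Y=\{y'\in\mathrm{OPEN}: g(y')=\gamma_j+\lambda(u_j,y')\}.$$

It is determined by the run so far and the release order, and it contains $y$ by (3). Since $y$ has the smallest open key, it minimizes $\lambda(u_j,y')+h(y')$ over $Y$. The comparisons (1) therefore identify $y$. If $y\ne t$, the new list of peaks consists of peaks $0,\dots,j$ followed by the expansion of $y$. ∎

This already improves the known bound for tabular heuristics to $O(n^2)$.

**Theorem 3.6.** *For Algorithm 1 and every utility, $\mathrm{Pdim}(\mathcal U)=O(pn)$.*

*Proof.* Fix $z\in V$. Start with $S=\emptyset$, and repeatedly add any vertex $y$ with $\mathrm{dist}_S(z,y)+h(y)<h(z)$. By Lemma 3.2 and transitivity, every added vertex is released by $z$. Conversely, every vertex released by $z$ is eventually added, by induction along a witnessing walk.

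Thus, the release order is determined by at most $n^22^n$ comparisons that depend only on the instance. Each $\lambda(u,y)$ equals $\mathrm{dist}_S(u,y)$ for some $S$, so the comparisons (1) come from a fixed list of size at most $n^34^n$. Ask all these comparisons in one round, and apply Proposition 3.5 and Lemma 2.1. ∎

## 4 $O(p\log^2 n)$ Upper Bound

The warm-up loses a factor of nearly $n$ by trying every set $S$. We now show how to find the relevant sets in logarithmically many rounds.

Sort the vertices in decreasing order of $h$. A vertex can release only later vertices. Let $A$ and $B$ be adjacent intervals of this list, with $A$ first, and let $C$ consist of all vertices after $B$. For $z\in A$ and $y\in B$, define

$$S(z,y)=\{a\in A:z\rightsquigarrow a\}\ \cup\ \{b\in B:b\not\rightsquigarrow y\}\ \cup\ C$$

and

$$\mu(z,y)=\mathrm{dist}_{S(z,y)}(z,y).$$

The release order here is still that of the whole graph. However, computing $\mu$ requires only its restrictions to pairs within $A$ and pairs within $B$.

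**Lemma 4.1.** *For $z\in A$ and $y\in B$, we have $z\rightsquigarrow y$ if and only if some $y'\in B$ satisfies*

$$\bigl(y'=y\ \text{ or }\ y'\rightsquigarrow y\bigr)\qquad\text{and}\qquad\mu(z,y')+h(y')<h(z).\tag{4}$$

*Proof.* Suppose that $z\rightsquigarrow y$. Consider the vertices of $B$ that are released by $z$ and either equal or release $y$. This set contains $y$. Let $y'$ be its member with the largest $h$, and let $P$ witness $z\rightsquigarrow y'$.

Every interior vertex of $P$ is released by $z$, and so lies in $A\cup B\cup C$. An interior vertex in $B$ cannot release $y'$: it would then also release $y$ and have a larger $h$ than $y'$. Hence, the interior of $P$ lies in $S(z,y')$, and

$$\mu(z,y')+h(y')\le w(P)+h(y')<h(z).$$

Conversely, suppose that (4) holds, and let $P$ attain $\mu(z,y')$. By transitivity, it suffices to prove $z\rightsquigarrow y'$. This is immediate if all values of $P$ are below $h(z)$.

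Otherwise, Lemma 3.2 gives a vertex $v\in S(z,y')$ that releases $y'$. It is not in $C$, because vertices of $C$ come after $y'$. It is not in $B$, by the definition of $S(z,y')$. Thus, $v\in A$ and $z\rightsquigarrow v\rightsquigarrow y'$. ∎

**Theorem 4.2.** *The run of Algorithm 1 is determined by $\lceil\log n\rceil+2$ rounds of at most $n^3$ comparisons each. Consequently, for every heuristic class and every utility,*

$$\mathrm{Pdim}(\mathcal U)=O(p\log^2 n).$$

*Proof.* In the first round, compare $h(u)$ with $h(v)$ for all pairs to obtain the sorted list. Partition this list into singleton blocks. The release order within each block is empty and hence known.

In each subsequent round, pair up consecutive blocks, leaving at most one unpaired. For each pair $(A,B)$, ask whether $\mu(z,y)+h(y)<h(z)$ for all $z\in A$ and $y\in B$. There are at most $n^2$ such comparisons in total, and they depend only on the instance and earlier answers. By Lemma 4.1, their answers determine the release order within $A\cup B$, which becomes a new block.

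After at most $\lceil\log n\rceil$ merging rounds, the whole release order is known. In a final round, ask the comparisons (1). Proposition 3.5 now determines the run, and Lemma 2.1 gives the bound. ∎

The comparison procedure is used only in the analysis. Algorithm 1 is unchanged, and no limit is imposed on its number of expansions.

**Corollary 4.3.** *For Algorithm 1 and every utility, $\mathrm{Pdim}(\mathcal U)$ is*

1. *$O(n\log^2 n)$ for tabular heuristics;*
2. *$O(d\log^2 n)$ for linear heuristics;*
3. *$O(WL\log W\cdot\log^2 n)$ if $\rho_{\theta,x}(v)$ is computed from arbitrary features of $(x,v)$ by a ReLU network with $W\ge2$ parameters, $L$ layers, and a linear output unit.*

*Proof.* In the first two cases, the difference class is a translate of a vector space of functions of dimension at most $n$ or $d$, respectively. Its pseudo-dimension is at most that dimension.

In the third case, a difference is computed by two copies of the network with their output units merged. This network has at most $2W$ parameters and $L$ layers. Such networks have pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). ∎

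## 5 Lower Bounds

In this section, the utility is the cost of the returned path. Each construction uses one cost threshold for all its instances. The bounds therefore also hold for the $\{0,1\}$-valued utility that records whether the cost is within a budget. Adding a constant to all heuristic values does not change the run, so the negative values below are only a convenience.

### 5.1 Tabular Heuristics

**Theorem 5.1.** *For Algorithm 1 with tabular heuristics, $\mathrm{Pdim}(\mathcal U)=\Omega(n\log n)$, even if all weights are integers in $[0,n]$.*

*Proof.* Assume $n\ge8$. Let $K=2^q$ be the largest power of two not exceeding $n/4$, and let $m=\lfloor n/4\rfloor-1$. We use vertices $s$ and $t$, vertices $c_i,c_i'$ for $0\le i<K$, and vertices $v_a,v_a'$ for $1\le a\le m$. Their number is at most $n$.

Let $b_j(i)$ be the $j$th binary digit of $i$. For $1\le a\le m$ and $1\le j\le q$, instance $(a,j)$ has the following edges for all $i$:

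$$s\xrightarrow{\,0\,}c_i\xrightarrow{\,2(K-i)+b_j(i)\,}v_a,\qquad v_a\xrightarrow{\,0\,}c_i'\xrightarrow{\,2(K-i)\,}v_a',\qquad v_a'\xrightarrow{\,0\,}t.$$

All other vertices are isolated. Put $B=2K+2$. Given $k_1,\dots,k_m\in\{0,\dots,K-1\}$, set $\rho(s)=\rho(t)=0$ and

$$\rho(c_i)=B(K+1+i),\quad \rho(v_a)=B(K+1+k_a),\quad \rho(c_i')=Bi,\quad \rho(v_a')=B(K-1-k_a).$$

The weights entering $v_a$ and $v_a'$ lie strictly between $0$ and $B$ and decrease with $i$. The run on instance $(a,j)$ is therefore

$$s,\ c_0,\dots,c_{k_a},\ v_a,\ c_0',\dots,c'_{K-1-k_a},\ v_a',\ t.$$

The returned path has cost

$$2(K-k_a)+b_j(k_a)+2(k_a+1)=B+b_j(k_a).$$

The bits $b_j(k_a)$ can be chosen independently, so these $mq$ instances are shattered. ∎

Together with the upper bound of Sakaue and Oki (2022), this gives $\Theta(n\log n)$ for integer weights bounded by $n^c$, for any fixed $c\ge1$.

### 5.2 Linear Heuristics

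We store $q^2$ bits in a single parameter and read any one of them with $O(4^q)$ vertices. Fix $q\ge1$, $K=2^q$, and $\beta=4K$. Consider scalar parameters of the form

$$\theta=\sum_{j=1}^q k_j\beta^{-j},\qquad k_j\in\{0,\dots,K-1\}.$$

Let $\theta_j$ be the sum of the first $j$ terms, with $\theta_0=0$. Then $0\le\theta_j<1$ and

$$0\le\beta^j(\theta-\theta_{j-1})-k_j<\tfrac14.\tag{5}$$

A *gadget* is a weighted acyclic graph with an entry and an exit. Some of its other vertices are *gates*, each with a *deadline* that is affine in $\theta$. We regard weights as travel times and allow a walk to visit a gate only by its deadline. The gadget maps an entry time to the earliest possible exit time. Arriving earlier never hurts, so these maps compose when the exit of one gadget is identified with the entry of the next.

Each gadget below adds a fixed delay, independent of $\theta$, and a small variable delay. When composing gadgets, we shift all deadlines by the preceding fixed delays. We then need to track only the remaining part of the time, which we call the *offset*. At the earliest arrival times in our constructions, no deadline is met with equality.

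**Lemma 5.2.** *Let $1\le j\le q$ and $a\ne0$. Let $\omega_0,\dots,\omega_{K-1}\in[-1,1]$ be nonincreasing if $a>0$ and nondecreasing if $a<0$. There is a gadget $\mathrm{Test}(j,a,\omega)$, consisting of an entry, an exit, and $K$ gates, that adds $\omega_{k_j}$ to every offset of the form*

$$a\theta_{j-1}+\tau,\qquad|\tau|\le|a|\beta^{-j}/4.$$

*Proof.* For $0\le i<K$, gate $i$ has an edge of weight $0$ from the entry and an edge of weight $1+\omega_i$ to the exit. Its deadline is

$$a\theta-a\beta^{-j}i+|a|\beta^{-j}/2.$$

Subtract the arrival offset from this deadline and divide by $|a|\beta^{-j}$. By (5), the result lies strictly between $\mathrm{sgn}(a)(k_j-i)$ and $\mathrm{sgn}(a)(k_j-i)+1$.

The available gates are therefore those with $i\le k_j$ if $a>0$, and those with $i\ge k_j$ if $a<0$. In both cases, gate $k_j$ gives the earliest exit. The fixed delay is $1$. ∎

To read digit $j$, we first add a multiple of $\theta_{j-1}$ to the offset, then apply the test, and finally remove the unwanted multiple. This is the compute-and-uncompute recursion familiar from reversible computation (Bennett, 1989). Define $r_0=1$ and $r_j=r_{j-1}\beta^{-j}/16$.

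**Lemma 5.3.** *For $0\le j\le q$ and $|c|\le r_j$, there is a gadget $\mathrm{Add}(j,c)$ with $2^j(K+1)-K$ vertices that maps every offset $\tau\in[-r_j,r_j]$ to $\tau+c\theta_j$.*

*Proof.* For $j=0$, take a single vertex. For $j\ge1$, let $a=-r_{j-1}/4$ if $c\ge0$, and let $a=r_{j-1}/4$ otherwise. Put $\omega_i=c\beta^{-j}i$, and compose

$$\mathrm{Add}(j-1,a),\qquad\mathrm{Test}(j,a,\omega),\qquad\mathrm{Add}(j-1,c-a).$$

Both $|a|$ and $|c-a|$ are at most $r_{j-1}$, so the outer gadgets exist by induction.

The first gadget produces the offset $\tau+a\theta_{j-1}$. Since $|\tau|\le r_j=|a|\beta^{-j}/4$, the test adds $c\beta^{-j}k_j$. The resulting offset has absolute value at most $2r_j+r_{j-1}/4\le r_{j-1}$. The last gadget therefore produces

$$\tau+a\theta_{j-1}+c\beta^{-j}k_j+(c-a)\theta_{j-1}=\tau+c\theta_j.$$

The number of vertices is $2\bigl(2^{j-1}(K+1)-K\bigr)+K$, as claimed. ∎

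**Theorem 5.4.** *For Algorithm 1 with linear heuristics, every $d\ge1$, and every $n\ge16$,*

$$\mathrm{Pdim}(\mathcal U)\ge d\left(\left\lfloor\tfrac12\log n\right\rfloor-1\right)^2.$$

*Proof.* Let $q=\lfloor\frac12\log n\rfloor-1$. Fix $j\in\{1,\dots,q\}$ and one of the $q$ binary digit functions $b\colon\{0,\dots,K-1\}\to\{0,1\}$. We construct an instance whose returned cost reveals $b(k_j)$.

Put $a=r_{j-1}/4$ and $\delta=r_j/(2K+1)$, and define

$$\omega_i=\delta\bigl(2K-2i+b(i)\bigr),\qquad\omega_i'=2\delta i.$$

The sequence $\omega$ is decreasing, $\omega'$ is increasing, and $0\le\omega_i\le\omega_i+\omega_i'\le r_j$. Starting from offset $0$, Lemmas 5.2 and 5.3 apply successively to the following composition.

| Gadget | Offset at its exit |
|---|---|
| $\mathrm{Add}(j-1,a)$ | $a\theta_{j-1}$ |
| $\mathrm{Test}(j,a,\omega)$ | $a\theta_{j-1}+\omega_{k_j}$ |
| $\mathrm{Add}(j-1,-2a)$ | $-a\theta_{j-1}+\omega_{k_j}$ |
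| $\mathrm{Test}(j,-a,\omega')$ | $-a\theta_{j-1}+\delta(2K+b(k_j))$ |
| $\mathrm{Add}(j-1,a)$ | $\delta(2K+b(k_j))$ |

Let $s$ be the first entry. Join the last exit by an edge of weight $0$ to a final gate whose deadline, as an offset, is $\delta(2K+\frac12)$. Join this gate to $t$ by an edge of weight $1$. If $b(k_j)=0$, some walk from $s$ to $t$ meets all deadlines strictly. If $b(k_j)=1$, no such walk meets all deadlines.

Next, add a bypass $s\to o\to t$ with both weights zero. Set $\rho(o)=0$, and let $\rho$ at each gate be the negative of its deadline. At every other vertex, set $\rho=-Z$, where $Z$ exceeds the total edge weight. These values are affine in $\theta$. The number of vertices is

$$3\bigl(2^{j-1}(K+1)-K\bigr)+2K+3\le4K^2\le n.$$

After the first expansion, $o$ stays open with key $h(o)$ until it is selected.

If $b(k_j)=0$, some walk from $s$ to $t$ has all its values below $h(o)$. By Lemma 3.3, $o$ cannot be selected before $t$. The returned path therefore uses the final gate and has cost at least $1$.

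Suppose instead that $b(k_j)=1$. If $t$ were selected before $o$, all selections after $s$ would have keys below $h(o)$. Lemma 3.4, applied to the first expansion, would give a walk from $s$ to $t$ that avoids $o$ and meets all deadlines. No such walk exists. Hence, $o$ is expanded, and the returned path is the bypass, of cost $0$.

We have obtained $q^2$ instances that one parameter shatters with threshold $1/2$. Repeating the construction for each of the $d$ coordinates gives $dq^2$ shattered instances. ∎

### 5.3 The Role of Reopening

A\* *without reopening* skips all closed vertices in Step 4. The following result shows that Theorem 4.2 fails for this variant.

**Theorem 5.5.** *For A\* without reopening and linear heuristics, $\mathrm{Pdim}(\mathcal U)\ge d\lfloor(n-1)/6\rfloor$.*

*Proof.* As above, it suffices to treat one parameter. Let $m=\lfloor(n-1)/6\rfloor$ and $Z=10m+10$. Encode bits $b_1,\dots,b_m$ by

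$$\theta=\sum_{i=1}^m b_i2^{-i}+2^{-m-1}.$$

For $1\le j\le m$, instance $j$ has start $s=a_0$, goal $a_j$, and the following vertices for each stage $i=1,\dots,j$.

| Vertex | Heuristic | Incoming edges (weights) |
|---|---|---|
| $y_i$ | $10i+2^{-i}$ | from $a_{i-1}$ ($0$) |
| $o_i$ | $10i+\theta$ | from $s$ ($0$) |
| $z_i$ | $-Z$ | from $y_i$ ($0$), from $o_i$ ($Z$) |
| $e_i$ | $10i+2$ | from $a_{i-1}$ ($0$) |
| $c_i$ | $0$ | from $z_i$ ($3$), from $e_i$ ($0$) |
| $a_i$ | $10i+4$ | from $c_i$ ($0$), from $a_{i-1}$ ($2^{-i}$ if $i<j$, and $2$ if $i=j$) |

Suppose inductively that $a_{i-1}$ has just been expanded with label $\gamma=\sum_{l<i}b_l2^{-l}$, and that all vertices of earlier stages are closed. Then $y_i$ is selected before $o_i$ exactly when $\gamma+2^{-i}<\theta$, that is, when $b_i=1$.

If $b_i=1$, the next selections are $y_i,z_i,c_i,o_i,e_i,a_i$. The vertex $c_i$ is closed with label $\gamma+3$, so $a_i$ keeps the label from its direct edge. If $b_i=0$, the next selections are $o_i,z_i,y_i,e_i,c_i,a_i$. Now $z_i$ is closed with label $Z$, and $a_i$ receives label $\gamma$ through $e_i$ and $c_i$. Both cases preserve the induction hypothesis for $i<j$.

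The returned cost is thus at least $2$ if $b_j=1$, and less than $1$ otherwise. Hence, the $m$ instances are shattered. ∎

## 6 Conclusion and Discussion

We have shown that the run of A\* with reopening is determined by logarithmically many rounds of pairwise comparisons, even when the run is exponentially long. As a result, passing from heuristic differences to any utility of the search increases the pseudo-dimension by a factor of at most $O(\log^2 n)$. Linear heuristics show that this factor is tight.

Two questions remain open. First, for tabular heuristics with real weights, our bounds differ by a factor of $\log n$. The construction of Theorem 5.4 does not close this gap, because it lets one parameter control many vertices in an instance-dependent way. Second, our results concern the number of training instances only. It would be useful to know whether the release order also helps to find a good heuristic for a given sample efficiently.
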